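# The Gap between Stochastic Gradient MCMC and Stochastic Optimization Is a Log-Determinant: Sharp Bounds for Convex Potentials in the Diffusion Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch noise is correlated and state dependent, and under annealing it overwhelms the noise that a sampler injects. We ask how far the resulting dynamics are from the posterior at temperature $T$. We work with smooth convex potentials, in the diffusion model with a smooth, bounded, uniformly positive noise matrix $D(\theta)$. For momentum dynamics with any shared friction $\gamma$, we prove that the Kullback–Leibler error is at most $\mathbb E[\operatorname{tr}S-d-\log\det S]$, with $S=D/(\gamma T)$, plus an explicit transient. No condition number or spectral gap appears, and for every constant $D$ the bound is the exact worst case. On a bounded domain, a slowly adapting shared thermostat makes the long-run bound independent of the temperature and of the noise amplitude. We then treat the element-wise thermostat of the Santa algorithm, with clipped weights and a fixed preconditioner, in the limit of small steps and slow adaptation. For potentials with bounded Hessian and quadratic growth, its low-temperature error is controlled by the log-determinant of the noise correlation matrix. If the potential is strongly convex and the noise covariance is proportional to the Hessian at the optimum, its noise-dominated limit is exactly the mean-field variational approximation.

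## 1 Introduction

Stochastic gradient MCMC (SG-MCMC) and stochastic optimization use almost the same updates. Adding Gaussian noise to stochastic gradient descent with momentum (SGD-M) gives stochastic gradient Hamiltonian Monte Carlo (SGHMC) (T. Chen et al., 2014). Letting the friction respond to the kinetic energy gives a thermostat (Jones and Leimkuhler, 2011; Ding et al., 2014; Gan et al., 2015).

C. Chen et al. (2016) observed that theory had not explained what the added noise changes. They connected the two families with Santa, which anneals a thermostat that learns one momentum weight per parameter. Their analysis rests on the invariance of the tempered posterior under the exact-gradient dynamics.

During annealing, however, the injected noise vanishes and the minibatch noise stays. The algorithm is then driven by noise of an unknown shape, its stationary law has no formula, and it is not a small perturbation of an exact sampler. To understand the passage from sampling to optimization, one needs to know what is sampled in this regime.

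For convex potentials in the diffusion model, we show that the error is governed by Stein's loss,

$$B(S)=\operatorname{tr}S-d-\log\det S ,$$

where $S$ is the noise matrix divided by friction and temperature. The trace is the familiar noise floor of stochastic optimization. The log-determinant accounts for the entropy that the noise supplies.

- **Fixed shared friction (Theorem 2).** The stationary Kullback–Leibler (KL) error is at most $\mathbb E B(S)$, at every friction and for state-dependent noise. For every constant $S$, this is the exact supremum over convex potentials. We also give a finite-time bound.
- **A shared thermostat (Theorem 3).** On a bounded domain, and up to a term proportional to its gain, the thermostat normalizes the trace of $S$. Only the shape of the noise remains. Ergodicity is not assumed.
- **Element-wise thermostats (Theorems 4 and 5).** For the discrete algorithm, in the limit and under the growth conditions of Section 4.3, the low-temperature error is controlled by the noise correlations. For strongly convex potentials satisfying the information equality, the noise-dominated limit is mean-field variational inference. The learned frictions are then proportional to the variational precisions.

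Section 2 reviews the model and earlier work, and Section 3 specifies the algorithm. The results are in Section 4 and examples are in Section 5. Proofs are in the Supplementary Material.

## 2 Preliminaries

Let $U$ be a potential on $\Theta\subseteq\mathbb R^d$, and let $\pi_T\propto e^{-U/T}$. For a random vector $x$, $\mathrm{KL}(x\|\pi)$ denotes the divergence of its law from $\pi$. We write $W_2$ for the quadratic Wasserstein distance, and $\odot,\oslash$ for element-wise operations. The matrix $\operatorname{Corr}D$ has entries $D_{ij}/\sqrt{D_{ii}D_{jj}}$.

Consider a step of size $h$, with a gradient error of covariance $\Sigma(\theta)$ and injected noise of variance $2hgT$. The momentum receives noise of covariance $2hD(\theta)$, where

$$D(\theta)=\tfrac h2\Sigma(\theta)+gT\,I .$$

The standard diffusion model (T. Chen et al., 2014; Ding et al., 2014) is

$$d\theta=p\,dt,\qquad dp=-\nabla U(\theta)\,dt-\Xi p\,dt+\sqrt{2D(\theta)}\,dW. \tag{1}$$

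With $\Xi=\gamma I$, the case $g=0$ is SGD-M and the case $g=\gamma$ is SGHMC. The shared thermostat with gain $\kappa>0$ takes

$$\Xi=\xi I,\qquad d\xi=\kappa\,(|p|^2/d-T)\,dt. \tag{2}$$

For constant isotropic noise, (1)–(2) preserve $\pi_T$, and convergence was proved by Herzog (2018) and Leimkuhler et al. (2020). For general noise there is a bias. Sekkat and Stoltz (2023) estimate it through the part of the covariance that the friction cannot represent, with constants that depend on a Poisson equation.

Mandt et al. (2017) compute the KL error of SGD for quadratic potentials and constant noise. They derive the best scalar and diagonal step sizes. Durmus et al. (2019) prove KL bounds for stochastic gradient Langevin dynamics on convex potentials. These require injected noise at the target temperature and are linear in the gradient variance. Their bounds, and the Wasserstein bias bounds of Paulin and Whalley (2026), include discretization error, which Theorems 2 and 3 do not.

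Related inequalities compare measures through Stein kernels or diffusion coefficients (Ledoux et al., 2015; Fathi and Mikulincer, 2022). To our knowledge, no earlier bound for (1) is uniform over convex potentials and frictions.

The proof uses the transport argument for entropy inequalities (Otto and Villani, 2000; Cordero-Erausquin, 2002). It pairs the momentum with an optimal transport displacement. We recall this device from Lu's (2026) work on entropy decay for exact Langevin dynamics, which we cite from memory.

## 3 The Santa Thermostat

We study the exploration stage of Santa at temperature $T=1/\beta$. We use its symmetric splitting, with consecutive half-steps merged.

> **Algorithm 1.** Input: step $h$, temperature $T$, gain $\kappa$, noise level $g\ge0$, compact interval $J\subset(0,\infty)$, and a state $(\theta_0,p_0,\xi_0)$ with $\xi_0\in J^d$.
>
> For $n=0,\dots,N-1$:
>
> 1. $\theta_{n+1}=\theta_n+hp_n$.
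> 2. $\xi_{n+1}=\operatorname{clip}_J\big(\xi_n+\kappa h(p_n\odot p_n-T\mathbf 1)\big)$.
> 3. Draw a stochastic gradient $\tilde f_{n+1}$ at $\theta_{n+1}$ and an independent standard normal vector $Z_{n+1}$.
> 4. $p_{n+1}=e^{-h\xi_{n+1}/2}\odot\big(e^{-h\xi_{n+1}/2}\odot p_n-h\tilde f_{n+1}+\sqrt{2hgT}\,Z_{n+1}\big)$.
>
> Output: the state $(\theta,p,\xi)$ at a uniformly chosen iteration, and $z=\theta+p\oslash\xi$.

Santa's variables are $\eta=h^2$, $u=hp$ and $\alpha=h\xi$, with $\kappa=1$. The point $z$ is where the particle in (1) would stop under friction alone. It is a standard auxiliary point for momentum methods (Ghadimi et al., 2015).

**Practical considerations.** Algorithm 1 clips the frictions, which Santa does not do. It also omits the RMSprop update. A fixed diagonal preconditioner $G$ is covered by the substitution $\theta=G\theta'$, which replaces $\Sigma$ by $G\Sigma G$ and preserves KL divergences.

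## 4 Theoretical Foundation

**Assumption 1.** The set $\Theta$ is open and convex. The potential $U\in C^\infty(\Theta)$ is convex, has compact sublevel sets, and has minimum $0$. The matrix field $D$ is smooth, with $aI\preceq D\preceq bI$ for some $0<a\le b$.

When $\Theta$ is bounded, $U$ is thus a barrier at its boundary. All our bounds pass through the following lemma, stated at $T=1$ with $\pi=\pi_1$.

**Lemma 1.** *Let $x$ have a density, with $\mathbb E[|x|^2+U(x)]<\infty$. Let $M$ be a random positive definite matrix on the same probability space, with $\mathbb E|\log\det M|<\infty$. For $k>0$, let $\pi_Q$ be $\pi$ conditioned on $Q=\{U\le k\}$. Let $\nabla\varphi$ be the Brenier map from the law of $x$ to $\pi_Q$, and let $\varphi_\varepsilon$ be the mollifications of $\varphi$. Define*

$$A(\phi)=\mathbb E\big[U(x)-U(\nabla\phi(x))+\operatorname{tr}(M\nabla^2\phi(x))\big].$$

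*Then*

$$\mathrm{KL}(x\|\pi)\le\liminf_{\varepsilon\to0}A(\varphi_\varepsilon)-d-\mathbb E\log\det M-\log\pi(Q).$$

For shared friction we take $M=P(\theta):=\mathbb E[pp^\top\mid\theta]$. At stationarity, with fixed friction $\gamma$, three balance laws then finish the argument:

- momentum balance and convexity give $A\le\mathbb E|p|^2$;
- energy balance gives $\gamma\,\mathbb E|p|^2=\mathbb E\operatorname{tr}D$;
- entropy balance and the Cramér–Rao inequality give $\mathbb E\operatorname{tr}(DP^{-1})\le\gamma d$.

None of these requires a formula for the stationary law or a rate of convergence to it.

### 4.1 Fixed friction

Below, $\tau$ is an independent exponential time with mean $t$. The law of $\theta_\tau$ is therefore a weighted time average.

**Theorem 2.** *Under Assumption 1, consider (1) with $\Xi=\gamma I$, $\gamma>0$. For any $T>0$, put $S(\theta)=D(\theta)/(\gamma T)$.*

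*(a) Every stationary law with $\mathbb E[U+|\theta|^2+|p|^2]<\infty$ satisfies*

$$\mathrm{KL}(\theta\|\pi_T)\le\mathbb E\,B(S(\theta)). \tag{3}$$

*(b) Let $\theta_0$ have a smooth density $\rho_0$ with finite second moment, and let $p_0\sim\mathcal N(0,TI)$ be independent of it. Then*

$$\mathrm{KL}(\theta_\tau\|\pi_T)\le\mathbb E\,B(S(\theta_\tau))+\frac{\mathrm{KL}(\rho_0\|\pi_T)}{\gamma t}+\Big(\frac\gamma t+\frac1{t^2}\Big)\frac{W_2^2(\rho_0,\pi_T)}{2T}.$$

*(c) For every constant $D$ and all $\gamma,T>0$, the supremum of the left side of (3) over such potentials and stationary laws equals $B(S)$.*

The expectation in (3) is at most $\sup_\theta B(S(\theta))$. Three special cases show how the bound connects the two families of algorithms.

**Sampling.** For SGHMC, $S=I+h\Sigma/(2\gamma T)$. Since $s-\log(1+s)\le s^2/2$ for $s\ge0$,

$$\mathrm{KL}(\theta\|\pi_T)\le\frac{h^2\,\mathbb E\|\Sigma(\theta)\|_F^2}{8\gamma^2T^2}.$$

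This is quadratic in the gradient covariance, and it needs neither strong convexity nor a bound on the Hessian.

**Optimization.** For fixed $D$, we have $T\,B(D/(\gamma T))\to\operatorname{tr}D/\gamma$ as $T\to0$. This is the usual bound on the excess loss of constant-step SGD for convex objectives.

**No injected noise.** Take SGD-M with constant $\Sigma$, and choose $T=\operatorname{tr}D/(\gamma d)$. The bound is $d$ times the logarithm of the ratio of the arithmetic to the geometric mean of the eigenvalues of $\Sigma$. At this temperature, the optimizer is already an approximate sampler. Injected noise improves the bound by bringing the two means closer.

### 4.2 A shared thermostat

At fixed friction and fixed minibatch noise, the bound (3) grows like $1/T$ under cooling. A thermostat removes this growth. Let

$$\nu_T\propto\exp\Big\{-\frac1T\Big(U(\theta)+\frac{|p|^2}2+\frac{d\,\xi^2}{2\kappa}\Big)\Big\}.$$

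**Theorem 3.** *Under Assumption 1, let $\Theta$ have finite diameter $R$, and let $0<\kappa R^2\le1$. Start (1)–(2) from a smooth density $q_0$ with $K_0=\mathrm{KL}(q_0\|\nu_T)<\infty$. Put*

$$m=\frac{\mathbb E\operatorname{tr}D(\theta_\tau)}d,\qquad \delta_t=\frac1t\sqrt{\frac{2(1+K_0+dbt/T)}{d\kappa T}} .$$

*Then*

$$\mathrm{KL}(\theta_\tau\|\pi_T)\le-\mathbb E\log\det\frac{D(\theta_\tau)}m+\kappa R^2+12d\,\delta_t+\frac{TK_0}{at},$$

$$\mathbb E\,U(\theta_\tau)\le T\,(d+\kappa R^2+12d\,\delta_t).$$

Here $\delta_t=O(t^{-1/2})$. The matrix $D/m$ describes only the shape of the noise and its variation in space.

The proof also shows that the output has a smooth density with finite entropy and energy. It can therefore initialize the theorem at the next temperature. With sufficiently long stages, annealing tracks every tempered posterior within the stated error, while the expected loss tends to its minimum.

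### 4.3 Element-wise thermostats

Theorem 2 is false for element-wise friction (Section 5.2). A version of it holds when the friction is large, which is the regime produced by cooling.

Define $e_{n+1}$ in Algorithm 1 by

$$-h\tilde f_{n+1}+\sqrt{2hgT}\,Z_{n+1}=-h\nabla U(\theta_{n+1})+\sqrt{2h}\,e_{n+1}.$$

**Assumption 2.** We have $\Theta=\mathbb R^d$, $\nabla^2U\preceq LI$, and $\theta\cdot\nabla U(\theta)\ge c|\theta|^2-c'$ for some $c,c'>0$. Given the past, $e_{n+1}$ has mean zero, covariance $D(\theta_{n+1})$, and uniformly bounded fourth moments. The clipping interval is $J=[a/T,b/T]$.

The noise need not be Gaussian or have a density. A *limit law* is a weak subsequential limit of the law of the output, from a fixed initial state and with $D$ fixed, as

$$h\to0,\qquad\kappa\to0,\qquad\kappa hN\to\infty .$$

**Theorem 4.** *Under Assumptions 1 and 2, the output laws are tight in this limit. With $\epsilon=dbLT^2/a^3$, every limit law satisfies*

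$$\mathrm{KL}(z\|\pi_T)\le-\mathbb E\log\det\operatorname{Corr}D(\theta)+\frac{4b}{a^3}\sum_i\operatorname{Var}D_{ii}(\theta)+\frac\epsilon2+\frac{4b}a\epsilon^2,$$

*and $\mathbb E|z-\theta|^2\le dbT^3/a^3$.*

The variance term vanishes if the diagonal of $D$ is constant, and the last two terms are $O(T^2)$. The element-wise thermostat thus compensates for unequal noise variances. The term that remains measures correlation.

The next result identifies the law itself. Its scaling arises from cooling a fixed problem, with a fixed minibatch size and Santa's gain $\kappa=1$.

**Theorem 5.** *Let $U\in C^2(\mathbb R^d)$ be strongly convex with bounded Hessian. Let $\theta^*$ be its minimizer and $H=\nabla^2U(\theta^*)$. Suppose that, given the past, the gradient errors have mean zero, uniformly bounded fourth moments, and continuous covariance $\Sigma(\theta)$. Assume $aI\prec\Sigma_*\prec bI$, where $\Sigma_*=\Sigma(\theta^*)$ and $a>0$.*

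*For large $\zeta$, run Algorithm 1 from a fixed state with $\kappa=1$, fixed $g\ge0$, $T=h/(2\zeta)$ and $J=[a\zeta,b\zeta]$. Let $\mu^\zeta$ be any subsequential limit of the law of*

$$\big((\theta-\theta^*)/\sqrt T,\ \xi/\zeta\big)$$

*as $h\to0$ and $Nh^3\to\infty$. Such limits exist. As $\zeta\to\infty$, the second component converges in probability to the diagonal of $\Sigma_*$. The first converges in law to $\mathcal N(0,C)$, where*

$$\Lambda^{-1}HC+CH\Lambda^{-1}=2\Lambda^{-1}\Sigma_*\Lambda^{-1},\qquad\Lambda=\operatorname{diag}\Sigma_* . \tag{4}$$

*In particular, if $\Sigma_*$ is a positive multiple of $H$, then $C=(\operatorname{diag}H)^{-1}$.*

The rescaled posterior tends to $\mathcal N(0,H^{-1})$. Among product measures, the KL divergence from this Gaussian is minimized by $\mathcal N(0,(\operatorname{diag}H)^{-1})$, the mean-field approximation. The condition $\Sigma_*\propto H$ is the information equality, which holds in the large-sample limit of a regular, well-specified model.

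The effective step sizes $1/\xi_i$ become proportional to $1/(\Sigma_*)_{ii}$. The thermostat therefore learns the diagonal preconditioner that Mandt et al. (2017) obtained by minimizing the KL divergence.

## 5 Illustrations

All examples have $T=1$.

### 5.1 Gaussian targets

Let $U=|\theta|^2/2$, with constant $D$ and friction $\gamma$. The stationary law of $\theta$ is $\mathcal N(0,S)$, whose KL error is $B(S)/2$. The standard Gaussian thus attains half of the worst case.

For Theorem 5, take $d=2$ and $H=\Sigma_*=\begin{pmatrix}1&r\\ r&1\end{pmatrix}$, with $|r|<1$. The posterior has marginal variances $1/(1-r^2)$. The thermostat's limit has independent coordinates of variance $1$. Its error is $-\frac12\log(1-r^2)$, half of the leading term in Theorem 4.

### 5.2 Element-wise friction can violate the bound

Let $U=\theta^\top H\theta/2$, where $H$ is positive definite and tridiagonal with nonzero entries next to the diagonal. In (1), fix

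$$\Xi=\operatorname{diag}(1,s,\dots,s),\qquad D=\operatorname{diag}(2,s,\dots,s).$$

Then $B(\Xi^{-1/2}D\Xi^{-1/2})=1-\log2$ for all $s>0$.

At $s=0$ the linear drift is still exponentially stable, because no eigenvector of $H$ vanishes in its first coordinate. Also $D=2\Xi$ there, so the stationary law of $\theta$ is $\pi_2$. By continuity of the solution of the Lyapunov equation, the KL error tends to $\frac d2(1-\log2)$ as $s\to0$. For $d\ge3$ this exceeds Stein's loss. The sharing of the friction in Theorem 2 is therefore essential.

## 6 Conclusions

For convex potentials in the diffusion model, Stein's loss of the noise bounds the sampling error of a method with shared momentum. For constant noise it is the exact worst case. A shared thermostat corrects the scale of the noise, and at low temperature an element-wise thermostat corrects its diagonal. Under the information equality, the remaining error is that of mean-field variational inference.

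Theorems 2 and 3 concern continuous time. Theorems 4 and 5 concern the discrete algorithm, but only in limits where $h\xi\to0$, and they give no rate in $h$. Non-convex potentials and adaptive preconditioners are not covered.

## References

- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- C. Chen, D. Carlson, Z. Gan, C. Li, and L. Carin. Bridging the gap between stochastic gradient MCMC and stochastic optimization. *AISTATS*, 2016.
- T. Chen, E. Fox, and C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. *ICML*, 2014.
- D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 2002.
- N. Ding, Y. Fang, R. Babbush, C. Chen, R. Skeel, and H. Neven. Bayesian sampling using stochastic gradient thermostats. *NIPS*, 2014.
- A. Durmus, S. Majewski, and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019.
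- M. Fathi and D. Mikulincer. Stability estimates for invariant measures of diffusion processes, with applications to stability of moment measures and Stein kernels. *Ann. Sc. Norm. Super. Pisa*, 2022.
- Z. Gan, C. Chen, R. Henao, D. Carlson, and L. Carin. Scalable deep Poisson factor analysis for topic modeling. *ICML*, 2015.
- E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.
- D. Herzog. Exponential relaxation of the Nosé–Hoover thermostat under Brownian heating. *Commun. Math. Sci.*, 2018.
- L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.*, 1967.
- A. Jones and B. Leimkuhler. Adaptive stochastic methods for sampling driven molecular systems. *J. Chem. Phys.*, 2011.
- M. Ledoux, I. Nourdin, and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *GAFA*, 2015.
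- B. Leimkuhler, M. Sachs, and G. Stoltz. Hypocoercivity properties of adaptive Langevin dynamics. *SIAM J. Appl. Math.*, 2020.
- J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint, 2026.
- S. Mandt, M. Hoffman, and D. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.
- R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- D. Paulin and P. A. Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632, 2026.
- I. Sekkat and G. Stoltz. Removing the mini-batching error in Bayesian inference using adaptive Langevin dynamics. *JMLR*, 2023.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

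---

# Supplementary Material

Throughout, we take $T=1$ and write $\pi=\pi_1$. The general statements follow by dividing $\theta$ and $p$ by $\sqrt T$. This replaces $U$ by $U(\sqrt T\,\cdot)/T$, replaces $\kappa$ by $\kappa T$, divides $D,a,b,R^2,W_2^2$ by $T$, and preserves $L$.

We repeatedly use the inequality

$$\log\det X+\log\det Y\le\operatorname{tr}(XY)-d\qquad(X,Y\succ0), \tag{5}$$

which is $\log s\le s-1$ applied to the eigenvalues of $XY$.

## A Proof of Lemma 1

We use the following results of Brenier (1991) and McCann (1997). Let $\rho$ be a density with finite second moment, and let $\pi_Q$ be a density on a compact convex set $Q$. There is a convex function $\varphi$ on $\mathbb R^d$, with all subgradients in $Q$, whose gradient transports $\rho$ to $\pi_Q$ optimally for the quadratic cost. If $\nabla^2\varphi$ denotes the density of the absolutely continuous part of its distributional Hessian, then

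$$\rho(x)=\pi_Q(\nabla\varphi(x))\det\nabla^2\varphi(x)\qquad\rho\text{-a.e.}$$

Take $\rho$ to be the density of $x$. By (5), almost surely,

$$\begin{aligned}\log\frac{\rho(x)}{\pi(x)}&=U(x)-U(\nabla\varphi(x))+\log\det\nabla^2\varphi(x)-\log\pi(Q)\\&\le U(x)-U(\nabla\varphi(x))+\operatorname{tr}(M\nabla^2\varphi(x))-d-\log\det M-\log\pi(Q).\end{aligned}$$

The right side is bounded below by an integrable variable, so we may take expectations.

It remains to show that $A(\varphi)\le\liminf A(\varphi_\varepsilon)$. Mollify with a smooth, nonnegative, compactly supported kernel. Each $\varphi_\varepsilon$ is smooth and convex, with gradient in $Q$ and bounded Hessian. Also $\varphi_\varepsilon\to\varphi$ uniformly. By Lebesgue's differentiation theorem for measures, the gradients and Hessians converge almost everywhere.

Since $U$ is bounded and continuous on $Q$, dominated convergence applies to $U(\nabla\varphi_\varepsilon)$. Fatou's lemma applies to the nonnegative term $\operatorname{tr}(M\nabla^2\varphi_\varepsilon)$. ∎

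## B Balance Laws

We treat Theorems 2 and 3 together. For Theorem 2, set $\kappa=0$ and $\xi\equiv\gamma$, and omit $\xi$ from the state. The generator is

$$\mathcal LF=v\cdot\nabla F+\operatorname{tr}(D\nabla_p^2F),$$

where the drift $v$ has divergence $-d\,\xi$. Define the energy $\mathcal E=U+|p|^2/2$, adding $d\,\xi^2/(2\kappa)$ when $\kappa>0$. It has compact sublevel sets, and

$$\mathcal L\mathcal E=\begin{cases}\operatorname{tr}D-\gamma|p|^2,&\kappa=0,\\ \operatorname{tr}D-d\,\xi,&\kappa>0.\end{cases} \tag{6}$$

Let $\nu\propto e^{-\mathcal E}$, and write $\operatorname{Ent}(q)=\int q\log q$.

**The law $q$.** In Theorem 2(a), let $q$ be the stationary law, set $\lambda=0$, and omit all terms multiplied by $\lambda$. Otherwise, let $q$ be the law at time $\tau$, let $q_0$ be the initial law, and set $\lambda=1/t$. Expectations under these laws are $\mathbb E$ and $\mathbb E_0$.

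We may assume $K_0=\mathrm{KL}(q_0\|\nu)<\infty$. Since $e^{\mathcal E/2}$ is $\nu$-integrable, $q_0$ then has finite energy and entropy. By (6), $\mathcal L\mathcal E\le C(1+\sqrt{\mathcal E})$. So the process does not explode, and its mean energy grows at most quadratically in time. Since $d\theta=p\,dt$, the law $q$ has finite energy and second moments.

Dynkin's formula gives

$$\mathbb E\,\mathcal LF=\lambda(\mathbb EF-\mathbb E_0F) \tag{7}$$

for smooth compactly supported $F$.

**Smoothness.** Hörmander's (1967) theorem states that an operator $\sum_jX_j^2+X_0+c$ with smooth coefficients is hypoelliptic if its vector fields and their iterated brackets span every tangent space. Here the noise fields span the $p$ directions, and

$$[\partial_{p_i},v]=\partial_{\theta_i}-\xi\,\partial_{p_i}+(2\kappa/d)\,p_i\partial_\xi .$$

A second bracket with $\partial_{p_i}$ gives a multiple of $\partial_\xi$. Thus $\mathcal L^*-\lambda$ is hypoelliptic, and $q$ has a smooth density.

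**Cutoffs.** Let $\chi_k=\chi(\mathcal E/k)$, where $\chi$ is smooth and nonincreasing, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. By (6), $\mathcal L\chi_k$ and $\nabla_p\chi_k$ are bounded uniformly in $k\ge1$ and tend to zero pointwise. Applying (7) to $\chi_kF$ gives

$$\lim_k\mathbb E[\chi_k\mathcal LF]=\lambda(\mathbb EF-\mathbb E_0F) \tag{8}$$

for every smooth $F$ with $\mathbb E[|F|+|\nabla_pF|]+\mathbb E_0|F|<\infty$. In particular, (7) holds for such $F$ when $\mathcal LF$ is integrable.

The matrix $P(\theta)=\mathbb E[pp^\top\mid\theta]$ is positive definite almost surely, because $q$ has a density.

**Lemma 6 (entropy balance).**

$$\mathbb E\operatorname{tr}(DP^{-1})+\lambda\operatorname{Ent}(q)\le d\,\mathbb E\xi+\lambda\operatorname{Ent}(q_0).$$

*Proof.* Let $\omega:(0,\infty)\to[0,1]$ be smooth and compactly supported. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(s)=\int_1^s\omega(r)\,dr/r$. Then $\Phi$ is convex, $|\Phi(s)|\le C_\omega s$, and

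$$s\Phi'(s)-\Phi(s)=\int_0^s\omega\ \in[0,s].$$

Multiply $\mathcal L^*q=\lambda(q-q_0)$ by $\Phi'(q)$. Since $D$ does not depend on $p$, the chain rule and convexity give

$$\mathcal L^*\Phi(q)-\Phi''(q)\,\nabla_pq\cdot D\nabla_pq+d\,\xi\,\big(q\Phi'(q)-\Phi(q)\big)\ge\lambda\big(\Phi(q)-\Phi(q_0)\big).$$

Integrate against $\chi_k$. The first term becomes $\int\Phi(q)\mathcal L\chi_k$, which tends to zero. Hence

$$\int\omega(q)\frac{\nabla_pq\cdot D\nabla_pq}q+\lambda\int\Phi(q)\le d\int\xi\,\big(q\Phi'(q)-\Phi(q)\big)+\lambda\int\Phi(q_0).$$

Now let $\omega\uparrow1$. Then $\Phi(s)\to s\log s-s$, and

$$-(s\log s)^--s\le\Phi(s)\le(s\log s)^+ .$$

The function $(q\log q)^-$ is integrable because $q$ has finite second moments. Use monotone convergence and Fatou's lemma on the left, and dominated convergence on the right. This gives

$$\mathcal I+\lambda\operatorname{Ent}(q)\le d\,\mathbb E\xi+\lambda\operatorname{Ent}(q_0),\qquad\mathcal I:=\int_{q>0}\frac{\nabla_pq\cdot D\nabla_pq}q .$$

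In particular, $\mathcal I<\infty$. The gradient of the smooth nonnegative function $q$ vanishes on $\{q=0\}$. So $|p||\nabla_pq|$ is integrable, by the Cauchy–Schwarz inequality.

For any bounded symmetric matrix field $Y(\theta)$, integration by parts in $p$ gives

$$0\le\mathbb E\big|D^{1/2}(\nabla_p\log q+Yp)\big|^2=\mathcal I-2\,\mathbb E\operatorname{tr}(DY)+\mathbb E\operatorname{tr}(DYPY).$$

Take $Y=P^{-1}\mathbf 1\{P\succeq sI\}$ and let $s\downarrow0$. This yields $\mathbb E\operatorname{tr}(DP^{-1})\le\mathcal I$. ∎

Both $\operatorname{tr}P$ and $\operatorname{tr}P^{-1}$ are thus integrable, and so is $\log\det P$. For every constant $m>0$, (5) gives

$$-\mathbb E\log\det P\le\frac{\mathbb E\operatorname{tr}(DP^{-1})}m-d-\mathbb E\log\det\frac Dm . \tag{9}$$

**Lemma 7 (momentum balance).** *Let $\phi$ be smooth and convex, with bounded Hessian and with gradient in a compact subset of $\Theta$. Let $\psi=|\theta|^2/2-\phi$, up to any additive constant. With $x=\theta$ and $M=P$,*

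$$A(\phi)\le\mathbb E|p|^2+\kappa\,\mathbb E\big[(|p|^2/d-1)\psi\big]+\lambda(\mathbb E_0-\mathbb E)\big[\xi\psi+p\cdot\nabla\psi\big].$$

*Proof.* The function $F=\xi\psi+p\cdot\nabla\psi$ is admissible in (8). For $\kappa=0$ this follows from the second moments. For $\kappa>0$ it follows from these and the boundedness of $\Theta$. The two friction terms cancel in $\mathcal LF$, leaving

$$\mathcal LF=\kappa(|p|^2/d-1)\psi+|p|^2-p\cdot\nabla^2\phi\,p-\nabla U\cdot(\theta-\nabla\phi).$$

By convexity, $\nabla U\cdot(\theta-\nabla\phi)\ge U(\theta)-U(\nabla\phi)$. Substitute this into (8). All remaining terms are integrable, so we may let $k\to\infty$. ∎

## C Proof of Theorem 2

**Parts (a) and (b).** By (6) and (7),

$$\gamma\,\mathbb E|p|^2=\mathbb E\operatorname{tr}D+\lambda(\mathbb E_0\mathcal E-\mathbb E\mathcal E).$$

Add Lemma 6. The quantity $\operatorname{Ent}(q)+\mathbb E\mathcal E$ equals $\mathrm{KL}(q\|\nu)$ up to a constant, and likewise for $q_0$. Since $\mathrm{KL}(q\|\nu)\ge0$,

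$$\mathbb E|p|^2+\frac{\mathbb E\operatorname{tr}(DP^{-1})}\gamma\le\mathbb E\operatorname{tr}S+d+\frac{\lambda K_0}\gamma .$$

Together with (9) for $m=\gamma$, this gives

$$\mathbb E|p|^2-d-\mathbb E\log\det P\le\mathbb EB(S)+\lambda K_0/\gamma. \tag{10}$$

In (a), Lemma 7 reads $A(\varphi_\varepsilon)\le\mathbb E|p|^2$. Apply Lemma 1 and (10), and let $Q\uparrow\Theta$.

In (b), we have $K_0=\mathrm{KL}(\rho_0\|\pi)$ and $\mathbb E_0[p\cdot\nabla\psi]=0$. Testing (7) with $\psi$ gives $\mathbb E[p\cdot\nabla\psi]=\lambda(\mathbb E-\mathbb E_0)\psi$. Hence Lemma 7 yields

$$\liminf_{\varepsilon\to0}A(\varphi_\varepsilon)\le\mathbb E|p|^2+\lambda(\gamma+\lambda)(\mathbb E_0-\mathbb E)\psi,\qquad\psi=\tfrac12|\theta|^2-\varphi .$$

Let $\psi^c(y)=|y|^2/2-\varphi^*(y)$, where $\varphi^*$ is the convex conjugate. Then $\psi(x)+\psi^c(y)\le|x-y|^2/2$, with equality when $y=\nabla\varphi(x)$. Integrate the inequality against an optimal coupling of $\rho_0$ and $\pi_Q$, and subtract the equality integrated under $q$. This gives

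$$(\mathbb E_0-\mathbb E)\psi\le\tfrac12W_2^2(\rho_0,\pi_Q).$$

Apply Lemma 1 and (10). As $Q\uparrow\Theta$, we have $\pi(Q)\to1$ and $W_2(\pi_Q,\pi)\to0$, which proves (b).

**Part (c).** Rotate coordinates so that $S=\operatorname{diag}(s_1,\dots,s_d)$. Take $U(\theta)=\sum_iu(\theta_i)$ with $u(r)=\sqrt{r^2+\varepsilon^2}-\varepsilon$. The coordinates decouple, and the density proportional to

$$\prod_i\exp\{-(u(\theta_i)+p_i^2/2)/s_i\}$$

is stationary. As $\varepsilon\to0$, dominated convergence shows that coordinate $i$ contributes the divergence of a Laplace law of scale $s_i$ from one of scale $1$. This equals $s_i-1-\log s_i$, and the sum is $B(S)$. ∎

## D Proof of Theorem 3

By (6) and (7), $d\,\mathbb E\xi=dm+\lambda(\mathbb E_0\mathcal E-\mathbb E\mathcal E)$. Lemma 6 therefore gives

$$\mathbb E\operatorname{tr}(DP^{-1})+\lambda\,\mathrm{KL}(q\|\nu)\le dm+\lambda K_0. \tag{11}$$

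Since $m\ge a$, (9) implies

$$-\mathbb E\log\det P\le-\mathbb E\log\det(D/m)+\lambda K_0/a. \tag{12}$$

By (11), both $q$ and $q_0$ have divergence at most $\bar K=1+K_0+dbt$ from $\nu$. Under $\nu$, the variables $p$ and $\xi\sqrt{d/\kappa}$ are standard normal. Talagrand's (1996) inequality states that $W_2^2\le2\,\mathrm{KL}$ relative to a standard normal law. Under either $q$ or $q_0$, it gives

$$\|\xi\|_{L^2}\le2\sqrt{2\kappa\bar K/d},\qquad\|p\|_{L^2}\le2\sqrt{2d\bar K}.$$

With $\delta=\delta_t=\lambda\sqrt{2\bar K/(d\kappa)}$, we obtain

$$\lambda(\mathbb E+\mathbb E_0)|\xi|\le4\kappa\delta,\qquad\lambda(\mathbb E+\mathbb E_0)|p|\le4d\sqrt\kappa\,\delta .$$

Testing (7) with $\xi$ gives $\kappa(\mathbb E|p|^2/d-1)=\lambda(\mathbb E-\mathbb E_0)\xi$. Hence $\mathbb E|p|^2\le d(1+4\delta)$.

In Lemma 7, $|\nabla\psi|\le R$ on $\Theta$, so the additive constant can be chosen to make $|\psi|\le R^2/2$. Using $\kappa R^2\le1$,

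$$\begin{aligned}A(\phi)&\le d(1+4\delta)+\tfrac12\kappa R^2(2+4\delta)+2\kappa R^2\delta+4d\sqrt\kappa R\,\delta\\&\le d+\kappa R^2+12d\,\delta .\end{aligned}$$

Lemma 1 and (12), with $Q\uparrow\Theta$, give the first claim. For the second, take $\phi(\theta)=\theta^*\cdot\theta$ with $\theta^*$ a minimizer of $U$. Then $A(\phi)=\mathbb EU$. ∎

## E Proof of Theorem 4

Translate so that $U$ is minimized at $0$. Let $\mathcal L_\xi$ and $v_\xi$ be the generator and drift of (1) with fixed $\Xi=\operatorname{diag}\xi$. Write $X_n=(\theta_n,p_n)$.

For use in Section F, the next lemma lets the potential, covariance and initial state vary along the sequence. We require that:

- the potentials are convex, with minimum $0$ at $0$, and satisfy Assumption 2 with common constants;
- their gradients and the noise covariances converge locally uniformly to $\nabla U$ and $D$;
- the conditional fourth moments of the noise, and $|X_0|^4/(Nh)$, stay bounded.

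**Lemma 8.** *The output laws are tight. Every limit law $\mu$ has finite fourth moments and the following properties.*

*(i) For almost every $\xi$, the conditional law $\mu_\xi$ of $(\theta,p)$ satisfies $\mathcal L_\xi^*\mu_\xi=0$.*

*(ii) For each $i$ and each $c_i\in J$, we have $\mathbb E_\mu[(\xi_i-c_i)\,\xi_i\,(p_i^2-1)]\ge0$.*

*Proof.* Constants in this proof are uniform along the sequence. The vector $\xi_{n+1}$ is determined by the past, and

$$X_{n+1}-X_n=h\,v_{\xi_{n+1}}(X_n)+\sqrt{2h}\,(0,e_{n+1})+O\big(h^2|X_n|+h^{3/2}|e_{n+1}|\big). \tag{13}$$

Let $V=C_0+U+|p|^2/2+s\,\theta\cdot p$. Convexity gives $U(\theta)\ge\nabla U(\theta/2)\cdot\theta/2$, so $U$ grows quadratically. For small $s>0$ and large $C_0$, the function $V$ is comparable to $1+|X|^2$ and has a Lipschitz gradient. By Young's inequality, after decreasing $s$ if necessary,

$$v_\xi\cdot\nabla V=-p\cdot\Xi p+s|p|^2-s\,\theta\cdot\nabla U-s\,\theta\cdot\Xi p\le-c_1V+C$$

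uniformly in $\xi\in J^d$.

Put $V_n=V(X_n)$ and $\Delta V=V_{n+1}-V_n$, and write $\mathbb E_n$ for expectation given the past. For small $h$, (13) gives

$$\mathbb E_n\Delta V\le-\tfrac12c_1hV_n+Ch,\qquad\mathbb E_n(\Delta V)^2\le ChV_n+Ch^2V_n^2 .$$

Thus $\mathbb E_nV_{n+1}^2\le(1-c_2h)V_n^2+Ch$ for some $c_2>0$. Summing shows that the output has bounded fourth moments. This proves tightness and uniform integrability of $|p|^2$.

For (i), take $f\in C_c^\infty(\mathbb R^{2d})$ and a smooth function $\ell$ on $J^d$. Sum the expected increments of $\ell(\xi_n)f(X_n)$ and divide by $Nh$. The boundary terms tend to zero. Changes in $\xi$ contribute $O(\kappa)$, since $|\xi_{n+1}-\xi_n|\le C\kappa h(1+|p_n|^2)$. A second-order Taylor expansion using (13) has averaged remainder $O(\sqrt h)$. Hence $\mathbb E_\mu[\ell(\xi)\mathcal L_\xi f]=0$. Letting $\ell$ and $f$ range over countable dense families gives (i).

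For (ii), define $F$ on $\mathbb R$ by $F'(r)=(r-c_i)\operatorname{clip}_J(r)$. Its derivative is Lipschitz, and clipping does not increase $F$. Therefore

$$F(\xi_{n+1,i})-F(\xi_{n,i})\le\kappa hF'(\xi_{n,i})(p_{n,i}^2-1)+C\kappa^2h^2(1+p_{n,i}^4).$$

Take expectations, sum, and divide by $\kappa hN$. Since $F$ is bounded on $J$, the limit is (ii). ∎

The smoothness and cutoff arguments of Section B apply to almost every $\mu_\xi$, with $\lambda=0$. We write $\mathbb E_\xi$ for its expectation.

**Step 1: the bound at fixed friction.** Put $y=\Xi^{1/2}z$ and $S=\Xi^{-1/2}D(\theta)\Xi^{-1/2}$. The variable $y$ has a density under $\mu_\xi$. For smooth $\psi$,

$$\mathcal L_\xi[\psi(y)]=-\Xi^{-1/2}\nabla U(\theta)\cdot\nabla\psi(y)+\operatorname{tr}(S\nabla^2\psi(y)). \tag{14}$$

Apply Lemma 1 to $y$, with $M=S$ and the potential $U(\Xi^{-1/2}\,\cdot)$. Take $\psi=|y|^2/2-\varphi_\varepsilon$ in (14), and put $z'=\Xi^{-1/2}\nabla\varphi_\varepsilon(y)$. Convexity and smoothness give

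$$\nabla U(\theta)\cdot(z-z')\ge U(z)-U(z')-\tfrac L2|z-\theta|^2 .$$

Since (14) has mean zero, $A(\varphi_\varepsilon)\le\mathbb E_\xi[\operatorname{tr}S+\frac L2|z-\theta|^2]$. Lemma 1, linear invariance of KL, and convexity of KL under mixing over $\xi$ now yield

$$\mathrm{KL}(z\|\pi)\le\mathbb E_\mu B(S)+\tfrac L2\mathbb E_\mu|z-\theta|^2. \tag{15}$$

Energy balance gives $\mathbb E_\xi[p\cdot\Xi p]=\mathbb E_\xi\operatorname{tr}D$. Hence

$$\mathbb E_\xi|p|^2\le db/a,\qquad\mathbb E_\mu|z-\theta|^2\le db/a^3 .$$

So the last term in (15) is at most $\epsilon/2$.

**Step 2: the learned frictions.** Let $w_i(\xi)=\mathbb E_\xi[p_i\,\partial_iU]$. Testing stationarity with $p_i^2/2$, with $U$, and with $p_i\partial_iU$ gives

$$\xi_i\mathbb E_\xi p_i^2=\mathbb E_\xi D_{ii}-w_i,\qquad\sum_iw_i=0,\qquad\xi_iw_i=\mathbb E_\xi\big[p_i(\nabla^2U\,p)_i-(\partial_iU)^2\big].$$

The last two identities imply

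$$\sum_i|w_i|=2\sum_iw_i^+\le\frac{2L}a\,\mathbb E_\xi|p|^2\le2a\epsilon .$$

Take $c_i=\mathbb E_\mu D_{ii}\in J$ in Lemma 8(ii), and use the first identity. We obtain

$$\mathbb E_\mu(\xi_i-c_i)^2\le\mathbb E_\mu\big[(\xi_i-c_i)(D_{ii}-c_i-w_i)\big].$$

With $\sigma_i^2=\operatorname{Var}_\mu D_{ii}$, the Cauchy–Schwarz and triangle inequalities give

$$\|\xi_i-D_{ii}\|_{L^2(\mu)}\le2\sigma_i+\|w_i\|_{L^2(\mu)}. \tag{16}$$

**Step 3: conclusion.** Let $r_i=D_{ii}/\xi_i\ge a/b$. Then

$$B(S)=-\log\det\operatorname{Corr}D+\sum_i(r_i-1-\log r_i).$$

For $r\ge a/b$, we have $r-1-\log r\le\frac b{2a}(r-1)^2$. By (16), the expectation of the sum is therefore at most

$$\frac b{a^3}\sum_i\big(4\sigma_i^2+\mathbb E_\mu w_i^2\big)\le\frac{4b}{a^3}\sum_i\sigma_i^2+\frac{4b}a\epsilon^2 .$$

Substituting into (15) proves the theorem. ∎

## F Proof of Theorem 5

Fix $\zeta$, and use the variables $x=(\theta-\theta^*)/\sqrt T$ and $p/\sqrt T$. They follow Algorithm 1 at temperature $1$, with gain $T=h/(2\zeta)\to0$. The potential and noise covariance become

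$$\frac{U(\theta^*+\sqrt Tx)-U(\theta^*)}T,\qquad\zeta\,\Sigma(\theta^*+\sqrt Tx)+gI .$$

The gradient converges locally uniformly to $Hx$, and the covariance to $D=\zeta\Sigma_*+gI$. For large $\zeta$, we have $a\zeta I\preceq D\preceq b\zeta I$.

The condition $Nh^3\to\infty$ gives $ThN\to\infty$. It also gives $|X_0|^4/(Nh)\to0$, because the rescaled initial state is $O(h^{-1/2})$. Thus Lemma 8 and Steps 1–3 apply, with $(a\zeta,b\zeta)$ in place of $(a,b)$.

Now let $\zeta\to\infty$, and write $z$ for the auxiliary point in the rescaled variables. Here $\sigma_i=0$ and $\epsilon=O(\zeta^{-2})$. By (16), $\Xi/\zeta\to\Lambda$ in $L^2$. Also $\mathbb E|z-x|^2\to0$, and $\mathrm{KL}(z\|\mathcal N(0,H^{-1}))$ stays bounded. By Talagrand's inequality, $z$ has bounded second moments, so its laws are tight.

Test stationarity of $\mu_\xi$ with $e^{ik\cdot z}$, multiply by $\zeta$, and average over $\xi$:

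$$\mathbb E\Big[\big(i\,k\cdot\zeta\Xi^{-1}Hx+k\cdot\zeta\Xi^{-1}D\Xi^{-1}k\big)e^{ik\cdot z}\Big]=0 .$$

The matrices $\zeta\Xi^{-1}$ are bounded and converge in probability to $\Lambda^{-1}$. So the characteristic function $f$ of any subsequential limit of $z$ satisfies

$$(H\Lambda^{-1}k)\cdot\nabla f(k)+(k\cdot\Lambda^{-1}\Sigma_*\Lambda^{-1}k)\,f(k)=0 .$$

The matrix $H\Lambda^{-1}$ has positive eigenvalues, so (4) has a unique solution $C$. The function $f_C(k)=e^{-k\cdot Ck/2}$ solves the same equation. Hence $f/f_C$ is constant along the flow $\dot k=-H\Lambda^{-1}k$. This flow tends to $0$, where the ratio is $1$. Therefore $f=f_C$, and both $z$ and $x$ converge in law to $\mathcal N(0,C)$.

Finally, suppose that $\Sigma_*=cH$ with $c>0$. Then $C=c\Lambda^{-1}=(\operatorname{diag}H)^{-1}$ solves (4). ∎
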